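# THE ROUND COMPLEXITY OF DISTRIBUTED LEARNING AND SAMPLING WITH GFLOWNETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Long trajectories are considered a main obstacle to scaling Generative Flow Networks (GFlowNets), and splitting the state graph among parallel workers has been proposed as the remedy. We determine how much sequential work parallelism can remove. We consider compositional targets, in which the past and the future of a length-$H$ trajectory share $O(\log H)$ bits of order-two mutual information at every step. The learner has $q\ge\mathrm{poly}(H)$ sample trajectories and black-box reward queries, and no model class. We prove that one round of queries suffices to learn a forward policy that is accurate in total variation, whereas generating a fresh trajectory takes $\Theta(\log H/\log\log q)$ rounds. The lower bound holds however the sampler is trained. The matching algorithm beats recursive halving by letting the partition of the horizon depend on the trajectory being generated.

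## 1 INTRODUCTION

Whether more machines can substitute for more time is a basic question about any learning algorithm. It is especially pressing when supervision comes from simulations or laboratory assays, which process large batches but are slow to return each one. GFlowNets (Bengio et al., 2021; Malkin et al., 2022) are often used in this regime. They build an object action by action, aiming to sample it in proportion to a reward, and their success is usually credited to the compositional structure of the target.

In their study of generalization, da Silva et al. (2025) derived PAC-Bayesian bounds that deteriorate with the trajectory length. In response they introduced *Subgraph Asynchronous Learning* (SAL), which cuts the state graph at a fixed horizon and trains the pieces in parallel. Its recursive variant shortens trajectories further, but each layer must wait for the flows of the layer below. They proved that SAL is correct when every piece is solved exactly, and named principled partitioning as their main open direction. This leaves a basic question unanswered: *with the best partition, or with any other method, how many sequential rounds does a trajectory of length $H$ cost?*

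We settle this question, up to constant factors, for every target whose fixed-horizon cuts carry little information. As in Theorem 5.2 of da Silva et al. (2025), the learner receives independent trajectories from the target. It may also query the reward in batches. The class includes unknown hidden Markov models, languages of unknown nondeterministic automata, edit-distance rewards, and arbitrary bounded multiplicative perturbations of these. Most of its members have no short description, so generalization cannot come from the capacity of a model.

Our contributions are the following.

1. We construct targets with at most one bit of information across each cut on which every sampler needs $\Omega(\log H/\log\log q)$ rounds to generate a trajectory (Section 4).
2. We show that training is embarrassingly parallel: one batch of queries and $H$ independent convex programs give an accurate forward policy (Section 5).
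3. We prove that a typical trajectory has a shallow hierarchy of partitions along which the target is nearly Markov. We use it to generate in $O(1+\log H/\log\log q)$ rounds, matching the lower bound (Section 6).

Sections 2 and 3 set up the model and state the main theorem, and Sections 4 to 6 develop its three parts. The supplement discusses earlier work (Appendix A) and contains all proofs (Appendix B).

## 2 PRELIMINARIES

**Notations and terminology.** Let $\Sigma$ be an alphabet of size $A$ and let $H\ge4$. A *word* is an element of $\Sigma^H$. An *interval* is a nonempty set $J=(h,k]=\{h+1,\dots,k\}\subseteq(0,H]$; there are at most $H^2$ of them. A *string* is an element of some $\Sigma^J$ and always carries its interval. We write $x_J$, $x_{\le h}$ and $x_{>h}$ for restrictions, and $uv$ for the concatenation of adjacent strings. For a distribution $\pi$ on words, $\pi(v)$ and $\pi(v\mid u)$ denote marginal and conditional probabilities. Logarithms are natural, and TV is the total variation distance.

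**GFlowNets.** We identify a complete trajectory with its word of actions, padded to length $H$. Given a reward $R$ and a fixed backward policy $p_B$, a word $x$ ending in the terminal state $s$ has weight $Y(x)=R(s)\,p_B(x\mid s)$. Invalid words have weight zero. The *target* is $\pi=Y/Z$, where $Z=\sum_xY(x)>0$. Its terminal state is distributed in proportion to $R$. A *query* evaluates $Y$ at one word.

A *forward policy* assigns a distribution $p_F(\cdot\mid u)$ on $\Sigma$ to each prefix $u$. We measure its accuracy by

$$\mathrm{err}(p_F)=\sum_{h=0}^{H-1}\mathbb E_{x\sim\pi}\,\mathrm{TV}\big(p_F(\cdot\mid x_{\le h}),\ \pi(x_{h+1}=\cdot\mid x_{\le h})\big).$$

By step-by-step coupling, this bounds the TV distance from $\pi$ of the law induced by $p_F$.

**Compositional targets.** We quantify compositionality by the dependence across each cut.

**Definition 2.1** (Width). For a prefix $u$ of length $h$ and a suffix $v$ on $(h,H]$, let $K(u,v)=\pi(uv)/(\pi(u)\pi(v))$. The *width* of $\pi$ is $\max_h\mathbb E_{x\sim\pi}K(x_{\le h},x_{>h})$.

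The expectation equals one plus the $\chi^2$ divergence of $\pi$ from the product of its two marginals. It is also the second moment of $K$ under that product.

**Lemma 2.2.** *Suppose that at every cut $Y_0\le Y\le\kappa Y_0$, where $Y_0(uv)$ is the sum or the maximum of $r$ products $\alpha_i(u)\beta_i(v)$ of nonnegative functions. Then the width is at most $\kappa r$.*

Hence hidden Markov models with $r$ states, and uniform distributions on the length-$H$ words of an $r$-state nondeterministic automaton, have width at most $r$. The bit-sequence reward $\exp(-\min_{y\in\mathcal M}d_{\rm edit}(x,y))$, with $\mathcal M\subseteq\Sigma^H$, has width at most $|\mathcal M|(H+1)$, since an alignment crosses the cut at one of $H+1$ places in $y$.

**Distributed samplers.** A *sampler with budget $q$* receives at most $q$ independent draws from $\pi$, called *seeds*. It *trains* with at most $q$ queries. It then *generates* a word using fresh randomness and at most $q$ further queries. Queries are issued in *rounds*, and those in a round may depend only on answers from earlier rounds. The *depth* is the number of rounds of generation.

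The *error* is $\mathbb E\,\mathrm{TV}(\hat p,\pi)$, where $\hat p$ is the law of the output **conditional on the seeds and the training**. Replaying stored trajectories therefore has error close to one on a diffuse target. Repeated generations are i.i.d. from $\hat p$ and can share their rounds. Some seeds are necessary, since a point mass at an unknown word has width one.

## 3 OVERVIEW OF THE RESULTS

**Theorem 3.1** (Round complexity). *For every $c\ge1$ there is a $C$ with the following property. Let $2\le A,W\le H^c$, $H^{-c}\le\varepsilon\le1/2$ and $q\ge H^C$. Let $r^\star$ be the least depth of a sampler with budget $q$ and error at most $\varepsilon$ on every target of width at most $W$. Then*

$$\frac1C\cdot\frac{\log H}{\log\log q}-2\ \le\ r^\star\ \le\ C\left(1+\frac{\log H}{\log\log q}\right).$$

*The upper bound is attained with a single round of training. The lower bound allows any number of training rounds.*

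With polynomial resources, the optimal depth is therefore $\Theta(\log H/\log\log H)$. For comparison, rolling out a forward policy takes $H$ sequential evaluations, and recursive halving has $\log_2H$ levels.

**Why training takes one round.** The flows at a cut enter as unknown scalings of the matrix $Y(uv)$. The seeds reveal what the marginals of this matrix should be. Each cut can thus be calibrated on its own, without waiting for deeper layers.

**Why halving can be beaten.** Merging $D$ blocks by independent proposals may cost about $W^D$ queries, which allows only constant $D$ when $W$ is polynomial. However, dependence between neighbouring blocks can be tabulated in one round and handled by dynamic programming. We need to pay only for information that *skips* a block. Along any nested sequence of blocks, the skipped information adds up to roughly $\log W$ at most, because all of it crosses one cut. Expensive merges thus draw on a limited supply, and a potential argument shows that the hierarchy can be made shallow.

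## 4 WHEN CAN GFLOWNETS NOT BE PARALLELIZED?

We begin with a target whose dependence is weak at every cut but present at every scale.

**A hierarchical reward.** Fix an integer $d\ge3$ and let $k=\lfloor\log H/\log d\rfloor$. For $1\le j\le k$, the *level-$j$ intervals* are the consecutive intervals of length $d^j$ that tile $(0,d^k]$. Give each binary string $v$ on each of these intervals an independent uniform sign $\xi(v)\in\{\pm1\}$. With $\beta=1/(8k)$, set

$$Y(x)=\prod_J\big(1+\beta\,\xi(x_J)\big),\tag{1}$$

where $J$ ranges over the intervals of all levels.

**Theorem 4.1** (Depth lower bound). *There is an absolute constant $C_0$ such that the following holds for $q\ge H$ and $d=\lceil C_0\log^3q\rceil$, provided $k\ge2$. Every target of the form (1) has width at most $2$. Every sampler with budget $q$ and depth at most $k-2$ has error at least $0.9$ on one of them.*

In a typical word, the signs of the $d$ children of each interval are biased towards $+1$. To reproduce this bias with new strings, a sampler must first have queried suitable children, so it climbs one level per round. In particular, no constant number of rounds suffices with polynomial resources. The theorem also shows that reward queries during generation are unavoidable for this class.

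## 5 GENERALIZATION FROM ONE ROUND OF QUERIES

**Calibrating a cut.** Fix an integer $b\ge2$, and let $m=b^4$ and $\lambda=b^{-3/2}$. The worker for the cut $h\in\{0,\dots,H-1\}$ takes the suffixes $v_1,\dots,v_m$ of $m$ seeds and the prefixes $u_1,\dots,u_{m^4}$ of $m^4$ other seeds. It queries every $Y(u_iv_j)$.

Call a prefix $u$ *null* if $Y(uv_j)=0$ for all $j$. For $g\in\mathbb R^m$, let

$$Q_j^g(u)=\frac{e^{g_j}Y(uv_j)}{\sum_le^{g_l}Y(uv_l)},$$

with $Q^g(u)=0$ for null $u$. The worker computes a minimizer $\hat g$ of the convex function

$$\mathcal L_h(g)=\frac1{m^4}\sum_{i:\,u_i\text{ not null}}\log\sum_je^{g_j}Y(u_iv_j)-\frac1m\sum_jg_j+\lambda\|g\|_\infty,\tag{2}$$

and takes $\hat g=0$ if there is none.

**The forward policy.** At a prefix $u$ of length $h$, the policy plays a uniform letter with probability $1/b$, and always does so if $u$ is null. Otherwise it draws $j\sim Q^{\hat g}(u)$ and plays the first letter of $v_j$.

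**Theorem 5.1** (One-round training). *If $\pi$ has width at most $W$, this policy has full support and satisfies*

$$\mathbb E\,\mathrm{err}(p_F)=O\big(H\sqrt{AW/b}\big).$$

*Training uses $b^4+b^{16}$ seeds and one round of $Hb^{20}$ queries. Evaluating $p_F(\cdot\mid u)$ takes one round of $b^4$ queries.*

The workers never communicate, so errors do not propagate between layers as they can in SAL. No mixing or conditioning assumption is needed.

The partition function is also available after one round. For a further seed $x$, the ratio $p_F(x)/Y(x)$ estimates $1/Z$ with expected relative error at most $2\,\mathbb E\,\mathrm{err}(p_F)$, and the queries it needs are known in advance. In this model, counting is strictly more parallel than sampling.

## 6 DIVIDE AND CONQUER WITH TRAJECTORY-DEPENDENT PARTITIONS

Throughout this section, $\pi$ has width at most $W$ and $p_F$ is any forward policy with full support, such as a trained neural network. Fix $\delta\in(0,1)$ and an integer $D$ with $4\le D\le H$. Set

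$$\sigma=\log\frac D2,\qquad\rho=\Big\lfloor\frac{2\log H}{\sigma}\Big\rfloor+1,\qquad\Lambda=\log\frac{H^{45}W}{\delta^3},\qquad\theta=\frac{\log H}{\Lambda},\qquad\Gamma=4^De^{D/(2\theta)}.$$

### 6.1 SHALLOW HIERARCHIES OF PARTITIONS

**Local models.** Take $n=\lceil H^4W/\delta^2\rceil$ fresh seeds $z^1,\dots,z^n$. For a string $v$ on $(h,k]$, define

$$P(v)=\frac1n\sum_{i=1}^np_F(v\mid z^i_{\le h}).$$

In the language of SAL, this is a leaf model whose sources are the seeds' states at horizon $h$. On each interval $P$ is a positive probability distribution, and $\sum_{v'}P(vv')=P(v)$ when $v'$ ranges over the strings on an interval immediately to the right. On words, $P$ is the law induced by $p_F$.

Let $S$ be a partition of $J$ into consecutive intervals, splitting $v\in\Sigma^J$ as $v_1\cdots v_t$. The *Markov approximation*

$$P_S(v)=P(v_1)\prod_{i=1}^{t-1}\frac{P(v_iv_{i+1})}{P(v_i)}$$

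is a probability distribution on $\Sigma^J$. It equals $P$ when $t\le2$. We define $\pi_S$ from $\pi$ in the same way.

**Definition 6.1** (Buildable strings). Divide each interval $J$ into $\min\{D,|J|\}$ consecutive *cells* whose lengths differ by at most one. A *block* of $J$ is a union of consecutive cells. The *menu* of $J$ lists, in a fixed order, all partitions of $J$ into blocks and all partitions of $J$ into two intervals.

Let $U_0$ be the set of strings of length one. For $r\ge1$, a string $v$ on $J$ belongs to $U_r$ if some $S$ in the menu of $J$ splits $v$ into members of $U_{r-1}$ and satisfies $P(v)\le\Gamma P_S(v)$. We write $S_r(v)$ for the first such $S$.

A menu has at most $2^D+H$ entries. The trivial partition shows that $U_r\subseteq U_{r+1}$, and the concatenation of two members of $U_r$ lies in $U_{r+1}$. Membership in $U_r$ and the value of $S_r(v)$ are determined by $P$ on the substrings of $v$.

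**Information that skips a block.** For intervals $B\subseteq J$, write $x_J=u\,x_B\,v$, where $u$ or $v$ may be empty, and define

$$\iota_x(B,J)=\log\frac{\pi(u,v\mid x_B)}{\pi(u\mid x_B)\,\pi(v\mid x_B)}.$$

The next bound does not depend on the length of the chain.

**Lemma 6.2** (Nested information). *For any intervals $B_1\subseteq J_1\subseteq B_2\subseteq\dots\subseteq B_t\subseteq J_t$,*

$$\mathbb E_{x\sim\pi}\exp\Big(\tfrac13\sum_{j=1}^t\iota_x(B_j,J_j)\Big)\le W^{1/3}.$$

Call a word $x$ *calibrated* if $\frac12\pi(x_J)\le P(x_J)\le2\pi(x_J)$ for every interval $J$.

**Proposition 6.3** (Typical trajectories are shallow). *The calibrated words outside $U_{2\rho}$ have $\pi$-probability at most $\delta$.*

The hierarchy built in the proof depends on $x$, because different words may carry their information at different scales and places.

### 6.2 THE SAMPLER

Since the word is not known in advance, we try every partition in every menu. Each interval keeps a weighted pool of strings, shared by all intervals that contain it. Let $L=8H^2W/\delta$ and $M=\lceil4\rho H^2L/\delta^2\rceil$.

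**Algorithm 1** (Generation with trajectory-dependent partitions)

1. Set $w_0(v)=1$ for strings of length one and $w_0(v)=0$ otherwise.
2. For $r=1,\dots,2\rho$, do the following in parallel for every interval $J$ and every $S$ in its menu.
   - *First round.* Evaluate $P$ on the strings in the support of $w_{r-1}$ and on all concatenations of two adjacent ones.
   - Draw a Poisson process of proposals $v=v_1\cdots v_t\in\Sigma^J$ with intensity $M\Gamma\,P_S(v)\prod_iw_{r-1}(v_i)$.
   - *Second round.* Evaluate $P$ on all substrings of the proposals.
   - If $v\in U_r$ and $S_r(v)=S$, retain the proposal independently with probability $P(v)/(\Gamma P_S(v))$. Otherwise discard it.
   - Let $N_r(v)$ be the total number of retained copies of $v$, and set $w_r(v)=N_r(v)/(MP(v))$.
3. Return a uniformly chosen copy among the words retained at stage $2\rho$, or an arbitrary word if there are none.

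The intensity is a product of nearest-neighbour factors over finite pools. The forward–backward recursion therefore computes its total mass and samples from it without further evaluations.

**Lemma 6.4** (Moments of the pools). *For every string $v$, $\mathbb E\,w_r(v)=\mathbf 1\{v\in U_r\}$. For all words $x,x'$,*

$$\mathbb E[w_r(x)w_r(x')]\le\sum_{\mathcal A}\prod_{J\in\mathcal A}\frac r{MP(x_J)},\tag{3}$$

*where $\mathcal A$ ranges over the families of disjoint intervals on which $x$ and $x'$ agree, including the empty family.*

**Theorem 6.5** (Shallow generation). *Algorithm 1 makes at most $16\log H/\log D+4$ rounds of policy evaluations. Its expected number of evaluations and arithmetic operations is $(AHW/\delta)^{O(1+D/\log H)}$. Its output law $\hat p$, given the seeds, satisfies*

$$\mathbb E\,\mathrm{TV}(\hat p,\pi)\le9H^2\,\mathrm{err}(p_F)+10\delta.$$

The cost remains polynomial up to $D\asymp\log H$. Taking $D\asymp\log q$ and the policy of Theorem 5.1 gives the upper bound of Theorem 3.1.

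## 7 CONCLUSIONS

**Discussion.** For targets of polynomial width, the sequential cost of a trajectory of length $H$ is of order $\log H/\log\log q$. All of it lies in generation, since a forward policy can be learned in one round. The results also give a principle for partitioning: cut so that little information skips a block, and let the cuts depend on the trajectory.

**Future works and limitations.** The learner needs seeds from the target. Its polynomial costs have large, unoptimized exponents, so the algorithms are not yet practical. Depth counts rounds of reward or policy evaluation, and not the arithmetic between rounds. The width depends on the state graph and the backward policy. For instance, additive set generation has small width when elements are considered in a fixed order, but need not under the uniform backward policy. Finding a narrow representation of a given reward, and replacing target seeds by exploratory ones, remain open.

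# Supplementary Material

## A BACKGROUND AND RELATED WORKS

**GFlowNets.** The bounds of da Silva et al. (2025) involve the complexity of a parametric model, and those of Hu et al. (2026) involve the training loss and a coverage ratio. Distributed schemes after SAL use mixtures or cooperating samplers (da Silva et al., 2026; Younis et al., 2026; Dall'Antonia et al., 2026). To our knowledge, none of these works determines the number of rounds required.

**Parallel sampling.** Given exact marginals on arbitrary sets of coordinates, every distribution can be sampled in $\tilde O(\sqrt H)$ rounds (Anari et al., 2025), and some require $\tilde\Omega(H^{1/3})$ rounds with polynomially many queries (Anari et al., 2024). We restrict the target but have no marginal oracle. Divide-and-conquer particle methods (Lindsten et al., 2017) reach $O(\log H)$ levels for explicit Markov models (Corenflos et al., 2022). Our targets have no known factorization, and our hierarchy is shallower.

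**Sequence models from queries.** Kakade et al. (2023) and Liu & Moitra (2024) learn low-rank distributions from conditional probabilities or conditional samples. They use conditional oracles on a smaller class, and in return obtain models that need no further queries. Rohatgi et al. (2025) sample sequentially from given approximate flows.

**Borrowed ideas.** The objective (2) is a penalized matrix-scaling objective (Sinkhorn, 1964), closely related to the likelihood of Vardi (1985). Weighted pools with unit mean and a second-moment bound are used by Vatsa & Eiers (2026) for explicitly given grammars. Accepting a string only through a canonical partition follows Karp et al. (1989). The relation between past–future information and the average error of Markov approximations is classical (Crutchfield & Feldman, 2003). Our sampler needs the trajectory-wise statements in Lemma 6.2 and Proposition 6.3. Revealing one level per round is a standard lower-bound strategy (Karp et al., 1988; Balkanski & Singer, 2018). The rate $\log H/\log\log q$ also governs parity on a parallel machine (Beame & Håstad, 1989), though that result concerns computation, which is free in our lower bound.

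## B PROOFS

### B.1 PROOF OF LEMMA 2.2

At any cut,

$$\mathbb E_\pi K=\sum_{u,v}\pi(u\mid v)\pi(v\mid u)\le\sum_v\max_u\pi(v\mid u).$$

Discard the terms with $\beta_i\equiv0$. For each $i$ we have $\sum_{v'}Y(uv')\ge\alpha_i(u)\|\beta_i\|_1$, while $Y(uv)\le\kappa\sum_i\alpha_i(u)\beta_i(v)$. Hence $\pi(v\mid u)\le\kappa\sum_i\beta_i(v)/\|\beta_i\|_1$, and the right side sums to at most $\kappa r$. ∎

### B.2 PROOF OF THEOREM 4.1

The hierarchy has at most $H\le q$ intervals, and $k\le\log q$. Let $\tau=e^{-\beta^2d/8}$. Then $2^{-d}\le\tau\le q^{-C_0/512}$.

**Width.** Let $\omega=((1+\beta)/(1-\beta))^k$, so that $\omega^2\le2$. A cut splits at most $k$ intervals. Thus $Y(uv)=\alpha(u)\alpha'(v)y(u,v)$ with $1\le y\le\omega$. Both $\pi(v\mid u)$ and $\pi(v)$ are within a factor $\omega$ of $\alpha'(v)/\|\alpha'\|_1$, so $K\le2$.

Similarly, a level-1 interval affects only $k$ factors of (1). Therefore

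$$\pi(v)\le2\cdot2^{-d}\quad\text{for every level-1 string }v.\tag{4}$$

**The normalizer.** Let $\bar Z=2^{-H}Z$, which has mean one over $\xi$. Its second moment is the mean of $(1+\beta^2)^a$, where $a$ counts the intervals of the hierarchy on which two independent uniform words agree. This count is at most $k$ times the number of agreeing level-1 intervals, and $(1+\beta^2)^k\le2$. So

$$\mathbb E\bar Z^2\le(1+2^{-d})^H\le1+2H2^{-d}.$$

By Chebyshev's inequality, the event $\mathcal E=\{\bar Z\ge1-1/(2q)\}$ fails with probability at most $8q^3\tau$. On $\mathcal E$, we have $\bar Z^{-j}\le2$ for all $0\le j\le q$.

**Sound strings.** Call the seeds and the training queries *old words*; there are at most $2q$. A level-1 string is *sound* if no old word agrees with it on its interval. A string of higher level is *sound* if its $d$ children are sound and their signs sum to at least $\beta d/2$. A word is sound if its level-$k$ string is. Soundness at level $j$ depends only on the old words and on the signs below level $j$.

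**The target is mostly sound.** By (4), a draw from $\pi$ has an unsound level-1 string with probability at most $4q^2\tau$.

On $\mathcal E$, the joint law of $\xi$ and $x\sim\pi$ is at most twice the measure $2^{-H}Y(x)\Pr(\xi)$. Under the latter, $x$ is uniform and its signs are independent with mean $\beta$. By Hoeffding's inequality, each sum of $d$ children falls below $\beta d/2$ with probability at most $\tau$. Hence $\mathbb E\,\pi(\text{sound})\ge1-O(q^3\tau)$.

**The output is rarely sound.** By (4), two seeds agree on some level-1 interval with probability at most $q^3\tau$. Outside this event and on $\mathcal E$, the joint law of the signs and the seeds is at most twice the following *planted* law. The seeds are uniform and, given the seeds, the signs are independent, with mean $\beta$ on the seeds' strings and mean zero elsewhere. We work under the planted law, with seeds that have no such agreement.

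Condition on the seeds, on all the sampler's coins, on the training, and on the signs of all strings in old words. The other signs remain independent and uniform. They include the signs of all sound strings.

Treat the output as a query in one extra round, whose index is at most $k-1$. Let $\mathcal B_t$ be the event that no generation query in rounds $1,\dots,t$ contains a sound string of level $t+1$. The event $\mathcal B_0$ always holds.

Fix $t\ge1$, and reveal every sign except those of the sound level-$t$ strings. This determines the run until a query first contains such a string. In particular, it determines whether $\mathcal B_{t-1}$ holds and, if so, all queries of round $t$. A level-$(t+1)$ string in one of these queries is sound only if $d$ unrevealed uniform signs sum to at least $\beta d/2$. This has probability at most $\tau$. On $\mathcal B_{t-1}$, earlier queries contain no sound string of level $t$, and hence none of level $t+1$. Therefore

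$$\Pr(\mathcal B_{t-1}\setminus\mathcal B_t)\le qH\tau.$$

A sound word contains sound strings of every level. Summing over $t\le k-1$ and returning to the true law, the output is sound with probability $O(q^3\tau)$.

The set of sound words is fixed by $\xi$, the seeds and the training. So the error, averaged over $\xi$, is at least

$$\mathbb E[\pi(\text{sound})-\hat p(\text{sound})]\ge1-O(q^3\tau).$$

This exceeds $0.9$ for large $C_0$, and some $\xi$ attains the average. ∎

### B.3 PROOF OF THEOREM 5.1

Fix a cut, and let $\mathbb E_u$ denote the mean over a fresh prefix from $\pi$. Define

$$\kappa_j(u)=\frac{K(u,v_j)}m,\qquad s(u)=\sum_j\kappa_j(u),\qquad\zeta=\mathbb E_u|1-s(u)|.$$

Then $\mathbb E_u\kappa_j(u)=1/m$. The suffixes are independent and $K$ has second moment at most $W$ under the product law, so

$$\mathbb E\zeta\le\sqrt{W/m},\qquad\mathbb E\,\mathbb E_u\|\kappa(u)\|_2^2\le W/m.\tag{5}$$

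Let $g_j^*=-\log\pi(v_j)$ and $Q^*=Q^{g^*}$. For non-null $u$, $Q^*(u)=\kappa(u)/s(u)$. For null $u$, both $Q^*(u)$ and $\kappa(u)$ vanish. In either case,

$$\|Q^*(u)-\kappa(u)\|_1\le|1-s(u)|.\tag{6}$$

**The column means generalize.** Let $c(g)=\mathbb E_uQ^g(u)$, and let $\hat c(g)$ be its empirical version over $u_1,\dots,u_{m^4}$. By (6), $\|c(g^*)-\mathbf 1/m\|_1\le\zeta$.

For $t\ge0$, the condition $Q_j^g(u)>t$ is a homogeneous linear inequality in $(e^{g_1},\dots,e^{g_m})$. So for each $j$, the class $\{Q_j^g:g\in\mathbb R^m\}$ has pseudo-dimension at most $m$. For a $[0,1]$-valued class of pseudo-dimension at most $m$, the expected largest deviation of an $N$-sample mean is $O(\sqrt{m/N})$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). Summing over $j$, the quantity $\Delta=\sup_g\|\hat c(g)-c(g)\|_1$ has mean $O(m^{-1/2})$.

By Markov's inequality, the event $\{\zeta+\Delta<\lambda\}$ fails with probability $O(\sqrt{W/b})$. Suppose it holds. The smooth part of (2) is convex with gradient $\hat c(g)-\mathbf 1/m$, whose $\ell_1$ norm at $g^*$ is less than $\lambda$. Hence $\mathcal L_h$ is coercive and has a minimizer. The optimality condition gives $\|\hat c(\hat g)-\mathbf 1/m\|_1\le\lambda$, and so

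$$\|c(\hat g)-c(g^*)\|_1\le\Delta+\lambda+\zeta\le2\lambda.\tag{7}$$

**The column means control the rows.** Order the indices so that $\hat g_j-g_j^*$ is nonincreasing, and put

$$f_u(t)=\sum_{j\le t}\big(Q_j^{\hat g}(u)-Q_j^*(u)\big).$$

Since $Q_j^{\hat g}(u)\propto e^{\hat g_j-g_j^*}Q_j^*(u)$, the summands are first nonnegative and then nonpositive, and they total zero. Thus $f_u\ge0$ and

$$\ell(u):=\tfrac12\|Q^{\hat g}(u)-Q^*(u)\|_1=\max_tf_u(t).$$

Round the maximizer up to a multiple of $b^3$. This lowers $f_u$ by at most the $Q^*(u)$-mass of $b^3$ indices. By (6) and Cauchy–Schwarz,

$$\ell(u)\le\sum_{i=1}^bf_u(ib^3)+b^{3/2}\|\kappa(u)\|_2+|1-s(u)|.$$

The ordering does not depend on $u$, so (7) gives $\mathbb E_uf_u(t)\le2\lambda$ for every $t$. Using (5), and $\ell\le1$ on the failure event, we obtain $\mathbb E\,\mathbb E_u\ell(u)=O(\sqrt{W/b})$.

**The next letter.** Let $\bar\kappa_a(u)$ be the sum of $\kappa_j(u)$ over the suffixes that begin with $a$. Its mean over the suffixes is $\pi(a\mid u)$. Its variances, summed over $a$ and averaged over $u$, total at most $W/m$. Hence $\sum_a|\bar\kappa_a(u)-\pi(a\mid u)|$ has mean at most $\sqrt{AW/m}$. Finally,

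$$\mathrm{TV}\big(p_F(\cdot\mid u),\pi(\cdot\mid u)\big)\le\frac1b+\ell(u)+|1-s(u)|+\sum_a|\bar\kappa_a(u)-\pi(a\mid u)|.$$

This also holds for null $u$, where $s(u)=0$. Taking expectations and summing over the $H$ cuts proves the bound. The resource counts follow from the construction. ∎

### B.4 PROOF OF LEMMA 6.2

Let $k$ be the right endpoint of $B_1$. For an interval $I=(a,a']\supseteq B_1$, put

$$K_I=\frac{\pi(x_I)}{\pi(x_{(a,k]})\,\pi(x_{(k,a']})},$$

where an empty string has probability one. Then $K_{B_1}=1$ and $\mathbb EK_{(0,H]}\le W$.

Let $B_1\subseteq B\subseteq J$. Write $x_J=u\,x_B\,v$, and split $x_B=y^-y^+$ at $k$. Then

$$\frac{K_B}{K_J}=\frac{\pi(u\mid y^-)\,\pi(v\mid y^+)}{\pi(u,v\mid x_B)},\qquad e^{\iota_x(B,J)}\frac{K_B}{K_J}=\frac{\pi(u\mid y^-)}{\pi(u\mid x_B)}\cdot\frac{\pi(v\mid y^+)}{\pi(v\mid x_B)}.$$

Given $x_B$, each of the three fractions on the right sides has mean at most one. So the square roots of both expressions have conditional mean at most one, by Jensen's inequality and Cauchy–Schwarz respectively.

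Reveal $x$ along $B_1\subseteq J_1\subseteq\dots\subseteq J_t\subseteq(0,H]$. Use the second expression for the steps $B_j\subseteq J_j$ and the first for the other steps. With $X=\sum_j\iota_x(B_j,J_j)$, the product telescopes and gives $\mathbb E(e^X/K_{(0,H]})^{1/2}\le1$. By Hölder's inequality,

$$\mathbb Ee^{X/3}\le\Big(\mathbb E\big(e^X/K_{(0,H]}\big)^{1/2}\Big)^{2/3}\big(\mathbb EK_{(0,H]}\big)^{1/3}\le W^{1/3}.\qquad∎$$

### B.5 PROOF OF PROPOSITION 6.3

For a block $B$ of $J$, let $\gamma_x(B,J)$ be the maximum of $\iota_x(B,J')$ over the blocks $J'$ of $J$ that contain $B$ and start where $J$ starts. The block $J'$ that ends where $B$ ends gives zero, so $\gamma_x\ge0$.

A *descent* of length $t$ is a sequence $J_0=(0,H],J_1,\dots,J_t$ in which each interval is a block of the preceding one. Its *load* is $\sum_{j=1}^t\gamma_x(J_j,J_{j-1})$.

**All loads are small.** There are at most $D^{3\rho}$ ways to choose a descent of length $\rho$ together with a block $J'$ at each step. Since $\sigma\ge\frac12\log D$ and $D\le H$, we have $\rho\log D\le5\log H$. So the number of choices is at most $H^{15}$.

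Read from the inside out, each choice is a chain as in Lemma 6.2. By Markov's inequality and a union bound, some load exceeds $\Lambda$ with probability at most

$$H^{15}W^{1/3}e^{-\Lambda/3}=\delta.$$

Shorter descents are also covered, because they extend to length $\rho$ and $\gamma_x\ge0$. It remains to show that a calibrated word $x$ with all these loads at most $\Lambda$ lies in $U_{2\rho}$.

**A potential.** To a descent of length at most $\rho$ ending in $J$, assign

$$\Phi=\log|J|+\theta(\Lambda-\text{load})\ \ge0.$$

We prove the following claim by induction on $r=0,\dots,\rho$.

> If a descent of length $\rho-r$ ends in $J$ and has $\Phi<r\sigma$, then $x_J\in U_{2r}$.

The descent of length zero has $\Phi=2\log H<\rho\sigma$, so the case $r=\rho$ proves the proposition. The case $r=0$ is vacuous.

Let $r\ge1$. Appending a block $B$ of $J$ gives the potential

$$\Phi_B=\Phi+\log\frac{|B|}{|J|}-\theta\gamma_x(B,J).$$

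Call $B$ *ready* if $x_B\in U_{2r-2}$. By induction, $B$ is ready whenever $\Phi_B<(r-1)\sigma$.

Every cell is ready. Indeed, if $|J|\le D$, the cells have length one. Otherwise a cell $B$ has $|B|\le2|J|/D$, so $\Phi_B\le\Phi-\sigma<(r-1)\sigma$.

If a block $B$ is not ready, then $\Phi_B\ge(r-1)\sigma>\Phi-\sigma$. Hence

$$\theta\gamma_x(B,J)<\log\frac{D|B|}{2|J|}<\frac{D|B|}{2|J|}.\tag{8}$$

**The partition.** Split $J$ from left to right. At each point, take the shortest block starting there that is not ready. If there is none, take the rest of $J$. Call the result $S=(B_1,\dots,B_t)$.

Each $B_i$ is either ready or consists of a ready block followed by one cell. So $x_{B_i}\in U_{2r-1}$. Moreover, $B_1,\dots,B_{t-1}$ are not ready. The chain rule and (8) give

$$\log\frac{\pi(x_J)}{\pi_S(x_J)}=\sum_{i<t}\iota_x(B_i,\,B_1\cup\dots\cup B_{i+1})\le\sum_{i<t}\gamma_x(B_i,J)\le\frac D{2\theta}.$$

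The ratio $P(x_J)/P_S(x_J)$ involves $2t\le2D$ values of $P$. Each is within a factor two of the corresponding value of $\pi$, since $x$ is calibrated. The ratio is therefore at most $4^De^{D/(2\theta)}=\Gamma$, and $x_J\in U_{2r}$. ∎

### B.6 PROOF OF LEMMA 6.4

For $v\in U_r$, let $\tilde w(v)=\prod_iw_{r-1}(v_i)$, where the $v_i$ are the pieces of $v$ under $S_r(v)$. Put $\tilde w(v)=0$ otherwise. By Poisson thinning, given the earlier stages, the counts $N_r(v)$ are independent Poisson variables with means $MP(v)\tilde w(v)$. Thus

$$\mathbb E[w_r(v)\mid\text{past}]=\tilde w(v),\qquad\mathbb E[w_r(v)^2\mid\text{past}]=\tilde w(v)^2+\frac{\tilde w(v)}{MP(v)}.\tag{9}$$

The pools on $J$ use only randomness attached to subintervals of $J$. Pools on disjoint intervals are therefore independent, and the first claim follows by induction on $r$.

We prove (3) in a more general form. Let $\mathcal P$ and $\mathcal P'$ be two families of disjoint intervals. Let $E$ be the set of positions that both families cover and at which $x$ and $x'$ agree. We claim that

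$$\mathbb E\Big[\prod_{J\in\mathcal P}w_r(x_J)\prod_{J\in\mathcal P'}w_r(x'_J)\Big]\le\sum_{\mathcal A}\prod_{J\in\mathcal A}\frac r{MP(x_J)},$$

where $\mathcal A$ ranges over the families of disjoint intervals inside $E$.

For $r=0$, the left side is at most one. For $r\ge1$, let $\mathcal C$ consist of the intervals in $\mathcal P\cap\mathcal P'$ on which $x$ and $x'$ agree. These give exactly the repeated factors. By (9), the conditional mean of the product is

$$\sum_{\mathcal A_1\subseteq\mathcal C}\ \prod_{J\in\mathcal A_1}\frac1{MP(x_J)}\ \prod_{J\in\mathcal P}\tilde w(x_J)\prod_{J\in\mathcal P'\setminus\mathcal A_1}\tilde w(x'_J).$$

The last two products either vanish or form an expression of the same kind at stage $r-1$, with agreement set $E\setminus\bigcup\mathcal A_1$. The induction hypothesis bounds its mean by a sum over families $\mathcal A_2$ inside that set.

Group the terms by $\mathcal A=\mathcal A_1\cup\mathcal A_2$. An interval has numerator $1$ if it lies in $\mathcal A_1$ and $r-1$ if it lies in $\mathcal A_2$. Summing over the ways to split $\mathcal A$ gives at most $r$ per interval, as claimed. ∎

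### B.7 PROOF OF THEOREM 6.5

**Rounds and cost.** There are $4\rho\le16\log H/\log D+4$ rounds. By Lemma 6.4, each pool has expected size at most $M+A$. Pools on adjacent intervals are independent, so the first round of a stage needs $O(H^3(M+A)^2)$ values of $P$ in expectation.

Since $P_S$ is a probability distribution, each pair $(J,S)$ produces at most $M\Gamma$ proposals in expectation. A proposal needs at most $H^2$ values of $P$, followed by a dynamic program over intervals, stages and menus. A value of $P$ needs at most $nH$ policy evaluations, all at prefixes known in advance. The stated cost follows from $2^D\le\Gamma=(HW/\delta)^{O(D/\log H)}$.

**A good set.** Let $\eta=\mathrm{err}(p_F)+\frac12\sqrt{W/n}$. On every interval $(h,k]$, the expected TV distance between $P$ and the marginal of $\pi$ is at most $\eta$. Indeed, replacing each $p_F(\cdot\mid z^i_{\le h})$ by $\pi(\cdot\mid z^i_{\le h})$ costs at most $\mathrm{err}(p_F)$ on average. The remaining distance has mean at most

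$$\tfrac12\,\mathbb E\Big|\tfrac1n\sum_iK(z^i_{\le h},v)-1\Big|\le\tfrac12\sqrt{W/n},$$

where $v$ is an independent suffix drawn from $\pi$.

On any interval, the strings with $P<\pi/2$ or $P>2\pi$ have $\pi$-mass at most three times the TV distance. So the uncalibrated words have expected mass at most $3H^2\eta$.

Let $G$ consist of the calibrated words in $U_{2\rho}$ that satisfy

$$\pi(x_J\mid x_{\le h})\le\frac{H^2W}\delta\,\pi(x_J)\quad\text{for every }J=(h,k].$$

By data processing for $\chi^2$, the ratio $\pi(x_J\mid x_{\le h})/\pi(x_J)$ has mean at most $W$. The last condition therefore fails with probability at most $\delta$. With Proposition 6.3, this gives

$$\mathbb E\,\pi(G^c)\le3H^2\eta+2\delta.\tag{10}$$

For $x\in G$ and $J=(h,k]$, calibration gives

$$p_F(x_J\mid x_{\le h})=\frac{P(x_{\le k})}{P(x_{\le h})}\le4\pi(x_J\mid x_{\le h})\le L\,P(x_J).\tag{11}$$

**The final pool concentrates.** Fix the seeds. Write $N=N_{2\rho}$, $T=\sum_xN(x)$ and $T_G=\sum_{x\in G}N(x)$, with sums over words. By Lemma 6.4, $\mathbb ET_G=MP(G)$ and $\mathbb E(T-T_G)\le MP(G^c)$.

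Fix $x$ and a family $\mathcal A$ of disjoint intervals, and draw $x'\sim P$ from left to right. Suppose $x'\in G$ agrees with $x$ on $J=(h,k]\in\mathcal A$. By (11), the event

$$\{x'_J=x_J\ \text{ and }\ p_F(x_J\mid x'_{\le h})\le LP(x_J)\}$$

then occurs. This event is determined by $x'_{\le k}$ and has probability at most $LP(x_J)$ given $x'_{\le h}$. Hence

$$P\{x'\in G:\ x'_J=x_J\text{ for all }J\in\mathcal A\}\le\prod_{J\in\mathcal A}LP(x_J).$$

Now multiply (3) by $P(x)P(x')$ and sum over $x,x'\in G$. The empty family contributes $P(G)^2$. Since $2\rho LH^2/M\le\delta^2/2$, the other families give

$$\mathrm{Var}(T_G/M)\le\Big(1+\frac{2\rho L}M\Big)^{H^2}-1\le\delta^2.$$

It follows that $\mathbb E(T/M-1)_+\le\delta+P(G^c)$.

**The output.** For $x\in G$, we have $P(x)=\mathbb E[N(x)/M]$ and $\hat p(x)\ge\mathbb E[N(x)/T]$, with $0/0=0$. Therefore

$$\mathrm{TV}(\hat p,P)=\sum_x\big(P(x)-\hat p(x)\big)_+\le P(G^c)+\mathbb E(T/M-1)_+\le2P(G^c)+\delta.$$

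Consequently $\mathrm{TV}(\hat p,\pi)\le3\,\mathrm{TV}(P,\pi)+2\pi(G^c)+\delta$. By (10), its mean over the seeds is at most $9H^2\eta+5\delta$. By the choice of $n$, this is at most $9H^2\,\mathrm{err}(p_F)+10\delta$. ∎

### B.8 PROOF OF THEOREM 3.1

**Lower bound.** Apply Theorem 4.1, giving weight zero to words that use letters outside $\{0,1\}$. It yields $r^\star\ge k-1\ge\log H/\log d-2$, which also holds trivially when $k<2$. Since $\log d=O(\log\log q)$, the bound follows.

**Upper bound.** Train with Theorem 5.1, choosing $b=H^{O(c)}$ so that $9H^2\,\mathbb E\,\mathrm{err}(p_F)\le\varepsilon/4$. Generate with Algorithm 1, using fresh seeds and $\delta=\varepsilon/40$. By Theorem 6.5, the error is at most $\varepsilon/2$. Each round of policy evaluations is one round of queries.

For some $C_1=C_1(c)$, there are at most $H^{C_1}$ seeds and training queries, and generation makes at most $H^{C_1}e^{C_1D}$ queries in expectation. Take

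$$D=\min\Big\{H,\ \Big\lfloor\frac{\log q}{2C_1}\Big\rfloor\Big\}.$$

If $C$ is large enough, $q\ge H^C$ ensures that $D\ge4$ and that the expected number of generation queries is at most $\varepsilon q/2$. Stop and return an arbitrary word if the budget would be exceeded. By Markov's inequality, this adds at most $\varepsilon/2$ to the error. The depth is at most

$$\frac{16\log H}{\log D}+4\le C\Big(1+\frac{\log H}{\log\log q}\Big).\qquad∎$$
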